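# On the Limits of Energy–Entropy Dependence for Space-Time Patterns in Recurrent and Nonrecurrent Learning Networks

Claude

*Autonomous unpublished manuscript*

Grossberg's excitatory learning networks are considered under inputs whose distribution over $n\ge2$ sampling cells changes through time. The networks start from rest and have a positive signal threshold and a time lag $\tau$. Potentials decay at rate $\alpha$ and memory traces at rate $u$. If $\alpha\le u$, the input of maximal entropy minimizes the total potential among all space-time patterns with the same total intensity. If $\alpha>u$, this fails in every nonrecurrent network, and in recurrent networks with long lags. A periodic input of zero entropy can then keep the potential bounded while a weaker input of maximal entropy makes it unbounded. We estimate how much weaker the second input can be. In persistently driven nonrecurrent networks, the critical factor is $[\min(n,\alpha/u)]^{1/2}$ to within 3%, and exactly this number when $\min(n,\alpha/u)$ is an integer dividing $n$. In recurrent networks it has order $\log\tau$ as $\tau\to\infty$.

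**KEY WORDS:** learning; energy–entropy dependence; space-time patterns; recurrent and nonrecurrent anatomy; boundedness; cooperative difference-differential equations.

## 1. INTRODUCTION

Grossberg (Ref. 1, Section 9) found that learning gives an energetic advantage to ordered inputs. Suppose that a prescribed total input is divided among several cells in fixed proportions. Under his hypotheses, the total potential is largest when one cell receives everything and smallest when all cells receive equal shares. His theorems assume that memory decays no faster than potential. He also states, without proof, that the results extend to proportions that change through time, by approximating such a pattern by a sequence of fixed ones.

We determine how far this extension is possible. The maximum survives. The minimum survives if memory decays *at least* as fast as potential. It fails in nonrecurrent networks as soon as memory is slower, so the only ratio of decay rates at which his nonrecurrent theorem extends is the boundary value 1.

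The networks are

$$\dot x_i=-\alpha x_i+\beta\sum_{j=1}^nS_jz_{ji}+I_i,\qquad \dot z_{ji}=-uz_{ji}+vS_jx_i, \tag{1}$$

$$S_j(t)=[k_j(t-\tau)-\Gamma]^+, \tag{2}$$

where $[w]^+=\max(w,0)$. Here $x_i$ is the potential of one of finitely many sampled cells, $k_j$ is the potential of the $j$th sampling cell, $S_j$ is its signal, and $z_{ji}$ is a memory trace. In a *nonrecurrent full* network,

$$\dot k_j=-\alpha_1k_j+J_j. \tag{3}$$

In a *completely recurrent* network the two sets of cells coincide, so that $k_j=x_j$ and $I_j=J_j$.

Throughout, $n\ge2$, all parameters are positive, and all inputs are nonnegative, continuous, and bounded. Every network starts from rest: its variables vanish for $t\le0$. Integration over successive intervals of length $\tau$ shows that solutions exist and are nonnegative for all $t\ge0$.

The vector $(J_1,\dots,J_n)$ is a *space-time pattern*. Its intensity is $J=\sum J_j$, and its entropy at time $t$ is that of the distribution $J_j(t)/J(t)$. It has *zero entropy* if at most one $J_j$ is positive at each time. We compare the total potential $x=\sum x_i$ that it produces with two others:

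- $V$, produced when all of $J$ goes to cell 1;
- $U_c$, produced when every sampling cell receives $J/(cn)$, where $c\ge1$.

In the nonrecurrent case the inputs $I_i$ are the same in all three networks. Thus $U=U_1$ is the response to the pattern of maximal entropy, and $U_c$ is the response to that pattern attenuated $c$ times.

Theorem 1 decides when $U\le x\le V$. Where the first inequality fails, one can ask for much less, namely that $U_c$ be bounded whenever $x$ is. Theorems 2 and 3 give upper and lower bounds for the attenuation needed. In recurrent networks with $\alpha>u$, no attenuation independent of the lag suffices.

The closest earlier results are Theorems 2 and 3 of Ref. 1, and our proof of $x\le V$ is the comparison argument used there. Grossberg later generalized his spatial pattern learning theorem,⁽²⁾ but we know of no later treatment of the present question. Growth rates of time-dependent cooperative systems are surveyed in Ref. 3. From that subject we borrow two devices for Theorem 2(a). One is the averaging of logarithmic derivatives.⁽⁴⁾ The other is Kingman's convexity principle,⁽⁵⁾ in the form that geometric means of positive solutions are supersolutions.⁽⁶⁾ The quadratic form used for Theorem 1 is familiar from the development of paths in hyperbolic space.⁽⁷⁾ The needed forms of all three are proved below.

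## 2. MAIN THEOREM

Write $K=\sum k_j$ and $I=\sum I_i$.

### 2.1. Theorem 1

(a) *In both anatomies, every space-time pattern satisfies $x(t)\le V(t)$ for all $t\ge0$. If $\alpha\le u$, it also satisfies $x(t)\ge U(t)$ for all $t\ge0$.*

(b) *Let the network be nonrecurrent with $\alpha>u$, and let $K_0>n\Gamma$ and $N>1$ be given. There exist a periodic pattern of zero entropy with $K\le K_0$, and an input $I$ of the same period, such that $x$ is bounded and $U(t)\ge Nx(t)>0$ at some time in every period.*

Besides $\alpha\ge u$, Theorem 2 of Ref. 1 assumes a ceiling on $K$ and positive lower bounds on running averages of $I$ and $[K-\Gamma]^+$. In part (b) the lower bounds hold by periodicity. The ceiling can be met whenever it exceeds $n\Gamma$, that is, whenever it allows the uniform pattern to produce any signal. The failure therefore occurs within the hypotheses of that theorem.

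We first reduce the equations. Multiplying potentials, inputs, and $\Gamma$ by $(\beta v)^{1/2}$, and traces by $\beta$, makes $\beta=v=1$. This normalization is used from now on. Put

$$z_j=\sum_iz_{ji},\qquad Z=\sum_jz_j,\qquad R=\sum_jS_j,$$

and let $|z|$ and $|S|$ be the Euclidean norms of $(z_j)$ and $(S_j)$. Summing Eq. (1) gives

$$\dot x=-\alpha x+\sum_jS_jz_j+I,\qquad \dot z_j=-uz_j+S_jx. \tag{4}$$

In particular,

$$x(t)\ge x_0(t)\equiv\int_0^te^{-\alpha(t-s)}I(s)\,ds. \tag{5}$$

Under the uniform input all $z_j$ are equal. Denoting their common value by $\zeta/\sqrt n$, we have

$$\dot U_c=-\alpha U_c+\sigma\zeta+I_c,\qquad \dot\zeta=-u\zeta+\sigma U_c,\qquad \sigma(t)=\frac{[K_c(t-\tau)-n\Gamma]^+}{\sqrt n}. \tag{6}$$

Here $(K_c,I_c)=(K/c,I)$ in the nonrecurrent case, and $(K_c,I_c)=(U_c,I/c)$ in the recurrent case.

Once the signals are known, Eqs. (4) and (6) are linear with nonnegative off-diagonal coefficients. We use freely the comparison principle for such systems: a function satisfying the equations with $\ge$ in place of $=$ stays above any solution that it dominates initially.

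### 2.2. Proposition 1

*In both anatomies,*

$$[K(t-\tau)-n\Gamma]^+\le R(t)\le[K(t-\tau)-\Gamma]^+. \tag{7}$$

*Every solution of Eq. (4) with $z(0)=0$ satisfies*

$$x^2(t)=x^2(0)e^{-2\alpha t}+|z(t)|^2+2\int_0^te^{-2\alpha(t-s)}\big[(u-\alpha)|z|^2+xI\big]\,ds. \tag{8}$$

*If $\alpha\ge u$, then $W=x+Z$ satisfies*

$$\dot W\le(R-u)W+I, \tag{9}$$

*and so does $W=x+z_j$ on any interval where only cell $j$ signals. Also, if $\alpha\ge u$ and $t\ge s\ge0$, then*

$$x(t)\ge\tfrac12x(s)\exp\Big[-\alpha(t-s)+\frac1n\int_s^tR\Big]. \tag{10}$$

**2.2.1. Proof of Proposition 1.** Inequality (7) follows by summing Eq. (2), and (9) follows by summing Eqs. (4). The signals cancel in the derivative of $x^2-|z|^2$, leaving

$$\frac d{dt}(x^2-|z|^2)=-2\alpha(x^2-|z|^2)+2(u-\alpha)|z|^2+2xI.$$

Integration gives Eq. (8).

For (10), choose $j$ with $\int_s^tS_j\ge n^{-1}\int_s^tR$. Since $\dot x\ge-\alpha x+S_jz_j$ and $\dot z_j\ge-\alpha z_j+S_jx$, comparison gives

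$$x(t)\ge x(s)e^{-\alpha(t-s)}\cosh\int_s^tS_j,$$

which implies (10). ∎

## 3. PROOF OF THEOREM 1

**Part (a).** Let $\alpha\le u$ and $c=1$. We claim that if $R\ge\sqrt n\,\sigma$ on $[0,T]$, then $x\ge U$ on $[0,T]$.

Keep the signals fixed, and let $(x^\epsilon,z^\epsilon)$ solve the linear system (4) with $x^\epsilon(0)=\epsilon>0$ and $z^\epsilon(0)=0$. Suppose that $t_1\le T$ is the first time at which $x^\epsilon=U$. On $[0,t_1]$,

$$\dot Z^\epsilon=-uZ^\epsilon+Rx^\epsilon\ge-uZ^\epsilon+\sqrt n\,\sigma U,$$

and hence $|z^\epsilon|\ge Z^\epsilon/\sqrt n\ge\zeta$. Now apply Eq. (8) to $x^\epsilon$ and to $U$, for which $|z|=\zeta$. Because $u-\alpha\ge0$, the two expressions compare term by term. Thus

$$x^\epsilon(t_1)^2\ge U(t_1)^2+\epsilon^2e^{-2\alpha t_1},$$

a contradiction. Letting $\epsilon\to0$ proves the claim.

In a nonrecurrent network, Eq. (7) gives $R\ge\sqrt n\,\sigma$ at all times. In a recurrent network, if $x\ge U$ up to time $T$, then Eq. (7) gives $R\ge\sqrt n\,\sigma$ up to time $T+\tau$. Induction therefore yields $x\ge U$ at all times.

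For the upper bound, let $\alpha$ and $u$ be arbitrary. We have

$$\dot x\le-\alpha x+RZ+I,\qquad \dot Z=-uZ+Rx.$$

The network producing $V$ obeys these relations with equality, with its single signal in place of $R$. That signal dominates $R$ by Eq. (7), using the same induction in the recurrent case. Comparison gives $x\le V$.

**Part (b).** Fix $h\in(n\Gamma,K_0)$. Choose a continuous $\psi\ge0$, supported in $(0,1)$, such that

$$\chi(t)=\int_0^te^{-\alpha_1(t-s)}\psi(s)\,ds$$

has maximum $h$. Fix $\ell\ge1$ such that $\chi\le\Gamma/2$ on $[\ell,\infty)$.

Let $L$ be large. In each period, of length $L^2$, take

$$J_1=\psi(t),\qquad J_2=\psi(t-L),\qquad I=\psi(t-\tau),$$

with the other $J_j$ zero. Below, time is measured from $\tau$ units after the start of a period, and $C$ denotes positive constants independent of $L$.

When a pulse to a sampling cell begins, the earlier pulses contribute less than $\min(\Gamma/2,K_0-h)$ to $K$. Hence $K\le K_0$. Moreover $S_1$ vanishes outside $[0,\ell]$, $S_2$ vanishes outside $[L,L+\ell]$, and the other signals vanish identically. By Eq. (9), $W=x+Z$ satisfies

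$$W(L^2)\le C[W(0)+1]e^{-uL^2}.$$

By induction, $W(0)\le e^{-\alpha L}$ in every period, and $x$ is bounded.

It follows that $x(\ell)\le C$, and so $x(L)\le Ce^{-\alpha L}$. Also $z_2(L)\le e^{-\alpha L}$, since cell 2 has not yet signaled in this period. Applying Eq. (9) to $x+z_2$ gives

$$0<x(L+\ell)\le Ce^{-\alpha L}.$$

Under the uniform input, both $\sigma(t)$ and $\sigma(L+t)$ are at least $n^{-1/2}[\chi(t)-n\Gamma]^+$ for $0\le t\le\ell$. This function is not identically zero. Wherever it is positive, so is the lower bound $\int_0^te^{-\alpha(t-s)}\psi(s)\,ds$ for $U(t)$. Therefore $\zeta(\ell)\ge1/C$, whence $\zeta\ge e^{-uL}/C$ on $[L,L+\ell]$, and

$$U(L+\ell)\ge e^{-uL}/C.$$

The ratio $U/x$ at time $L+\ell$ is at least $e^{(\alpha-u)L}/C$, which exceeds $N$ for large $L$. ∎

This example shows why approximation by a sequence of spatial patterns does not give the extension. When the input moves to a new cell, that cell cannot read the trace written by its predecessor. The uniform input reads every trace that it has written, and the difference matters when traces outlast potentials.

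## 4. ATTENUATION IN NONRECURRENT FULL NETWORKS

In this section $I$ is assumed *persistent*: for some $\nu>0$, we have $x_0(t)\ge\nu$ at all large times. This is condition (85) of Ref. 1.

Call $c\ge1$ *safe* if, for all such $I$ and all space-time patterns, boundedness of $x$ implies boundedness of $U_c$. Since $U_c$ decreases with $c$, any number exceeding a safe number is safe. Let $c^*$ be the infimum of the safe numbers.

For $m=1,\dots,n$, divide the sampling cells into $m$ groups whose sizes $g_1,\dots,g_m$ differ by at most one, and put

$$\Psi(m)=\sqrt{g_1}+\dots+\sqrt{g_m}.$$

Extend $\Psi$ to $[1,n]$ by linear interpolation.

### 4.1. Theorem 2

*Let the network be nonrecurrent with $\alpha>u$, and put $\rho=\min(n,\alpha/u)$.*

(a) *The number $\sqrt\rho$ is safe.*

(b) *If $1\le c<\Psi(\rho)/\sqrt n$, there is a periodic pattern of zero entropy such that, for every persistent $I$, the potential $x$ is bounded while $U_c(t)\to\infty$ exponentially.*

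Both parts use the auxiliary system

$$\dot\xi=-\alpha\xi+w\zeta,\qquad \dot\zeta=-u\zeta+w\xi \tag{11}$$

with a prescribed signal $w\ge0$. Put $\gamma=\alpha-u>0$ and $\mu=(\alpha+u)/2$. In the variables $p=\zeta+\xi$ and $q=\zeta-\xi$, it reads

$$\dot p=(w-\mu)p+\tfrac12\gamma q,\qquad \dot q=\tfrac12\gamma p-(w+\mu)q. \tag{12}$$

The off-diagonal coefficients are again positive, and the signal now appears only on the diagonal.

**4.1.1. Proof of Part (a).** Suppose that $x$ is bounded. The signals are bounded, so the $z_j$ are also. Choose $T$ such that $x_0\ge\nu$ for $t\ge T$, and choose $\eta>0$ with $\eta R\le\alpha\nu/2$. Define

$$X=x-x_0+\nu,\qquad Y_j=z_j+\eta.$$

For $t\ge T$ these functions have positive upper and lower bounds, and $X\le x$. Equation (4) gives

$$\dot X\ge-\alpha X+\sum_jS_jY_j+\tfrac12\alpha\nu,\qquad \dot Y_j\ge-uY_j+S_jX+u\eta.$$

Hence for some $\epsilon>0$,

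$$\dot X\ge-(\alpha-\epsilon)X+\sum_jS_jY_j,\qquad \dot Y_j\ge-(u-\epsilon)Y_j+S_jX. \tag{13}$$

Also, by Eqs. (6) and (7),

$$\sigma\le R/(c\sqrt n). \tag{14}$$

We show separately that $\sqrt{\alpha/u}$ and $\sqrt n$ are safe. Constants $C$ are independent of $t\ge s\ge T$.

*Case 1: $c=\sqrt{\alpha/u}$.* Put $\omega=\sqrt{nu/\alpha}$. Multiply the inequality $2\le\omega Y_j/X+X/(\omega Y_j)$ by $S_j$, sum over $j$, and use Eq. (13). This gives

$$2R\le\omega\Big(\alpha+\frac{\dot X}X\Big)+\frac1\omega\sum_j\Big(u-\epsilon+\frac{\dot Y_j}{Y_j}\Big).$$

The logarithmic derivatives have bounded integrals. Since $\omega\alpha=nu/\omega$ and $c\sqrt n=n/\omega$, Eq. (14) yields

$$\int_s^t\sigma\le(u-\tfrac12\epsilon)(t-s)+C.$$

By Eq. (6), the derivative of $U_c+\zeta$ is at most $(\sigma-u)(U_c+\zeta)+I$. Thus $U_c$ is bounded.

*Case 2: $c=\sqrt n$.* Fix $s\ge T$. Let $(p_j,q_j)$ solve Eq. (12) with $w=S_j$ and value $(1,1)$ at time $s$. Both components stay positive. By Eq. (13), $e^{-\epsilon(t-s)}(X,Y_j)$ is a supersolution of Eq. (11) with $w=S_j$. Comparison in the variables $(\xi,\zeta)$ gives

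$$0<p_j(t),\,q_j(t)\le Ce^{-\epsilon(t-s)}.$$

Let $\bar p$ and $\bar q$ be the geometric means of the $p_j$ and of the $q_j$. The inequality of arithmetic and geometric means gives

$$\frac{\dot{\bar p}}{\bar p}=\frac Rn-\mu+\frac\gamma{2n}\sum_j\frac{q_j}{p_j}\ge\frac Rn-\mu+\frac\gamma2\,\frac{\bar q}{\bar p},
\qquad
\frac{\dot{\bar q}}{\bar q}\ge-\frac Rn-\mu+\frac\gamma2\,\frac{\bar p}{\bar q}.$$

So $(\bar p,\bar q)$ is a supersolution of Eq. (12) with $w=R/n$, equal to $(1,1)$ at time $s$. The fundamental matrix of that system is nonnegative, and therefore all its entries are at most $Ce^{-\epsilon(t-s)}$.

Changing variables gives a bound of the same form for Eq. (11) with $w=R/n$. Since $\sigma\le R/n$ by Eq. (14), comparison gives it for $w=\sigma$. Variation of constants in Eq. (6) shows that $U_c$ is bounded. ∎

**4.1.2. Proof of Part (b).** Choose $\epsilon>0$ with

$$\Psi(\rho)/(c\sqrt n)>1+\epsilon. \tag{15}$$

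Let $\lambda$ be large and put $\ell=\sqrt\lambda$. Constants $C$ are now independent of $\lambda$. Time intervals for the signals are understood to be shifted by $\tau$ from those for the inputs $J_j$.

*The input.* A *volley* of strength $A\in(0,\lambda]$ on a group $G$ of $g$ cells occupies a time slot of length $\ell$. During the first $1/\lambda$ units of the slot, the cells of $G$ receive continuous pulses with disjoint supports, each of integral $\alpha_1A/\sqrt g$. Sampling cells receive no other input, and slots do not overlap. The pattern thus has zero entropy.

For large $\lambda$, induction shows that $k_j\le1/\lambda<\Gamma$ at the start of every slot and outside all slots. Hence signals occur only within slots, and only from the group being stimulated. With time measured from the start of a slot,

$$k_j(t)\le\Big(\frac1\lambda+\frac{\alpha_1A}{\sqrt g}\Big)e^{\alpha_1/\lambda}e^{-\alpha_1t}\quad(j\in G),
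\qquad
\int_0^\ell K\ge A\sqrt g\,\big(1-e^{-\alpha_1(\ell-1/\lambda)}\big).$$

Integrals over the slot therefore satisfy

$$\int|S|\le A+C,\qquad \int\sigma\ge\frac{A\sqrt g}{c\sqrt n}-C\ell. \tag{16}$$

An *$m$-round* of strength $A$ consists of one volley of strength $A$ on each of the $m$ groups defining $\Psi(m)$. Consecutive slots in the round are separated by pauses of length $A/\gamma$.

Write $\rho=m+f$, with $m$ an integer and $0\le f<1$. A period consists of an $m$-round of strength $(1-f)\lambda$, then an $(m+1)$-round of strength $f\lambda$ if $f>0$, and then idle time. Its total length is

$$P=(1+\epsilon)\lambda/u.$$

The rounds fit for large $\lambda$, since the pauses total $(\rho-1)\lambda/\gamma\le\lambda/u$ and the slots total at most $2n\ell$.

*Boundedness of $x$.* Consider a nonnegative solution of Eq. (4) with $I=0$, and multiply all its components by $e^{ut}$. The new variables obey

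$$\dot{\hat x}=-\gamma\hat x+\sum_jS_j\hat z_j,\qquad \dot{\hat z}_j=S_j\hat x.$$

During a volley on $G$, the norm $(\hat x^2+\sum_{j\in G}\hat z_j^2)^{1/2}$ has logarithmic derivative at most $|S|$. By Eq. (16) it is multiplied by at most $Ce^A$. The other $\hat z_j$ do not change. During the following pause, $\hat x$ is multiplied by $e^{-A}$ and no $\hat z_j$ changes.

Suppose that all variables are at most 1 when a round begins. By induction, $\hat x\le C$ at the start of each of its slots. The traces of the group about to signal are then still at most 1, because the groups are disjoint. All variables are therefore at most $Ce^A$ when the round ends.

In the original variables, one period multiplies the maximum norm by at most

$$Ce^{\lambda-uP}=Ce^{-\epsilon\lambda}<\tfrac12.$$

Since the signals and $I$ are bounded, variation of constants shows that $x$ is bounded.

*Growth of $U_c$.* Let $\zeta=\zeta_0$ at the start of a slot. The solution of Eq. (6) dominates the solution of Eq. (11) with $w=\sigma$ and initial value $(0,\zeta_0)$. For the latter, $q\ge0$. Hence $\dot p\ge(\sigma-\mu)p$ and $\zeta\ge p/2$. The slot thus multiplies $\zeta$ by at least $\frac12\exp(\int\sigma-\mu\ell)$.

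Outside the slots, $\dot\zeta\ge-u\zeta$. The sum of $A\sqrt g$ over the volleys of one period is $\lambda\Psi(\rho)$. By Eqs. (15) and (16), one period therefore multiplies $\zeta$ by at least

$$\exp\Big[\frac{\lambda\Psi(\rho)}{c\sqrt n}-(1+\epsilon)\lambda-C\sqrt\lambda\Big]\ge2$$

when $\lambda$ is large.

Each period has $\int\sigma\ge1$, and $U_c\ge\nu$ at large times. So $\zeta$ becomes positive, and then tends to infinity exponentially. Finally, $U_c(t)\ge e^{-2\alpha P}\min_{[t-2P,t]}\zeta$ for large $t$. ∎

Speaking heuristically, the zero-entropy input starts afresh with each group, so a whole round amplifies the traces only as much as one volley does. Under the uniform input every volley builds on the preceding ones.

### 4.2. Corollary 1

*In a nonrecurrent network, $c^*=1$ if and only if $\alpha\le u$. If $\alpha>u$, then*

$$0.97\sqrt\rho<c^*\le\sqrt\rho.$$

*Moreover $c^*=\sqrt\rho$ if $\alpha/u\ge n$, or if $\alpha/u$ is an integer dividing $n$.*

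**4.2.1. Proof.** For $\alpha\le u$, use Theorem 1(a). For $\alpha>u$, Theorem 2 gives

$$\Psi(\rho)/\sqrt n\le c^*\le\sqrt\rho.$$

The left side exceeds 1, since $\Psi(1)=\sqrt n$ and $\Psi(m)>\sqrt n$ for $m\ge2$. It equals $\sqrt\rho$ when $\rho$ is an integer dividing $n$.

In general, let $\phi$ interpolate the square root linearly between positive integers. If $a^2$ and $b^2$ are consecutive positive integers and $a^2\le y\le b^2$, then

$$\phi(y)=\frac{y+ab}{a+b}\ge\frac{2\sqrt{ab}}{a+b}\sqrt y\ge\kappa\sqrt y,\qquad \kappa=\frac{2^{5/4}}{1+\sqrt2}.$$

Thus $\Psi(m)=m\phi(n/m)\ge\kappa\sqrt{nm}$. Interpolating, we find

$$\Psi(\rho)\ge\kappa\sqrt n\,\phi(\rho)\ge\kappa^2\sqrt{n\rho},$$

and $\kappa^2=12\sqrt2-16>0.97$. ∎

## 5. ATTENUATION IN COMPLETELY RECURRENT NETWORKS

Now call $c\ge1$ *safe* if boundedness of $x$ implies boundedness of $U_c$ for every space-time pattern. Persistence is not assumed. By Theorem 1(a), the number 1 is safe at every lag when $\alpha\le u$. When $\alpha>u$, the required attenuation grows without bound as the lag increases, even for two cells.

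### 5.1. Theorem 3

*Let the network be completely recurrent with $\alpha>u$. There are positive constants $C_1,C_2,\tau_0$, depending only on $n,\alpha,u,\beta,v,\Gamma$, such that the following hold for $\tau\ge\tau_0$.*

(a) *Every $c\ge C_2\log\tau$ is safe.*

(b) *For $c=C_1\log\tau$, there is a periodic pattern of zero entropy for which $x$ is bounded and $U_c$ is unbounded.*

We make no claim about short lags when $\alpha>u$. The proof uses the following proposition, in which

$$b=e^{-\alpha}/n,\qquad M=[\alpha(\tau+1)+\Gamma+2]/b.$$

It applies to every recurrent input, and hence to $U_c$ as well as to $x$.

### 5.2. Proposition 2

*In a completely recurrent network with $\alpha\ge u$, for all $t\ge0$,*

$$x(t+1)\ge\tfrac12x(t)\exp[\,b\,x(t-\tau)-\alpha-\Gamma\,]. \tag{17}$$

*If $x$ ever reaches $M$, then it is unbounded.*

**5.2.1. Proof.** Here $K=x$ and $\dot x\ge-\alpha x$. Thus Eq. (7) gives $R/n\ge b\,x(t-\tau)-\Gamma$ throughout $[t,t+1]$, and Eq. (10) gives Eq. (17).

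If $x(t_0)\ge M$, apply Eq. (17) at $t=t_0+\tau$, using $x(t_0+\tau)\ge e^{-\alpha\tau}x(t_0)$. The result is $x(t_0+\tau+1)\ge\frac12e^2x(t_0)$. This step can be repeated indefinitely. ∎

### 5.3. Proof of Theorem 3

Constants $C$ in this proof are independent of $\tau$, $c$, and the input.

**Part (a).** Suppose that $x$ is bounded. Then $x_0\le x\le M$, and Eq. (17) gives

$$x_0(s)\le CM\exp[-b\,x_0(s-\tau)]. \tag{18}$$

Let $c\ge2n\alpha/u$ and put $y=U_c-x_0/c\ge0$. By Eq. (6),

$$\frac d{dt}(y+\zeta)\le(\sigma-u)(y+\zeta)+\sigma x_0/c. \tag{19}$$

We show that $y$ never reaches $n\Gamma/2$ if $c\ge C_2\log\tau$.

Suppose that $t$ is the first time at which it does. For $s\le t$, Eqs. (6) and (7) give

$$\sigma(s)\le\Big[\frac{x_0(s-\tau)}c-\frac{n\Gamma}2\Big]^+\le\frac{R(s)}c\le M. \tag{20}$$

In particular, $\sigma(s)>0$ requires $x_0(s-\tau)>cn\Gamma/2$. By Eq. (18),

$$\sigma(s)>0\quad\text{implies}\quad x_0(s)\le CMe^{-bcn\Gamma/2}. \tag{21}$$

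If $x_0(s)>0$, then Eqs. (10) and (20) give

$$\int_s^t\sigma\le\frac nc\Big[\alpha(t-s)+\log\frac{2M}{x_0(s)}\Big]\le\frac u2(t-s)+\frac12\log\frac{2M}{x_0(s)}.$$

Integrate Eq. (19), noting that times with $x_0(s)=0$ contribute nothing. By Eqs. (20) and (21),

$$y(t)\le\int_0^te^{-u(t-s)/2}[2Mx_0(s)]^{1/2}\sigma(s)\,ds\le CM^2e^{-bcn\Gamma/4}.$$

Since $M=O(\tau)$, this is less than $n\Gamma/2$ when $c\ge C_2\log\tau$, for suitable $C_2$ and $\tau_0$. This contradiction shows that $U_c\le M/c+n\Gamma/2$ at all times.

**Part (b).** Put

$$a=\tau^{1/3},\qquad d=\frac{\alpha-u}{\alpha+u},\qquad L=\frac{2\log a}{\alpha+u}.$$

Then $0<d<1$, and

$$ae^{-\alpha L}=a^{-d},\qquad ae^{-uL}=a^d. \tag{22}$$

For a small $\epsilon>0$, put

$$c=\epsilon\log a,\qquad h=ce^{2\alpha}(n\Gamma+\sqrt n),$$

$$\ell=1+\frac1\alpha\log\frac{h+1}\Gamma,\qquad B=(h+1)\Big(1+\frac1\alpha\Big).$$

We have $B\le C(1+\epsilon\log a)$ and $\ell=O(\log\log a)$. We can therefore fix $\epsilon$ so that, for all large $\tau$,

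$$e^{2B+\alpha\ell}\le a^{d/2},\qquad 1\le\ell<L<\tau/4. \tag{23}$$

Take $C_1=\epsilon/3$.

A *pulse of size $A$ at time $t$* is a continuous nonnegative function supported in $(t,t+1)$ with integral $A$. The input has period $3\tau$ and consists of four pulses per period:

| Time | Cell | Size |
|---|---|---|
| $0$ | 1 | $h$ |
| $L$ | 2 | $h$ |
| $\tau$ | 1 | $a$ |
| $2\tau+L$ | 1 | $\Gamma/2$ |

Their supports are disjoint, so the pattern has zero entropy.

*Unboundedness of $U_c$.* A pulse of size $A$ at time $t$ makes $U_c\ge Ae^{-2\alpha}/c$ on $[t+1,t+2]$. The first two pulses therefore give $\sigma\ge1$ on the intervals

$$[\tau+1,\tau+2]\quad\text{and}\quad[\tau+L+1,\tau+L+2].$$

On the first of these, the third pulse gives $U_c\ge a/(Cc)$. Hence $\zeta(\tau+2)\ge a/(Cc)$. By Eq. (22), $\zeta\ge a^d/(Cc)$ on the second interval, and so

$$U_c(\tau+L+2)\ge a^d/(Cc).$$

The fourth pulse gives $U_c(2\tau+L+2)\ge1/(Cc)$. Equation (17) now yields

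$$U_c(2\tau+L+3)\ge\frac1{Cc}\exp\frac{a^d}{Cc}.$$

For large $\tau$ this exceeds $M=O(a^3)$. By Proposition 2, $U_c$ is unbounded.

*Boundedness of $x$.* Let $W=x+Z$, and measure time from the start of a period. We show that the conditions

$$x<\Gamma\ \text{ on }[-\tau,0],\qquad W(0)\le1/a \tag{24}$$

pass from each period to the next. They hold for the first period. Throughout, $\tau$ is large.

*The interval $[0,\tau]$.* There are no signals. Every potential stays below $1/a<\Gamma$ until its cell receives a pulse. After the pulse at time $t_0=0$ or $t_0=L$, the potential of the stimulated cell is at most

$$(h+1)\min\{1,e^{-\alpha(t-t_0-1)}\}.$$

In particular $W(\tau)\le1$. This also determines the signals on $[\tau,2\tau]$. There $S_1$ vanishes outside $[\tau,\tau+\ell]$ and $S_2$ vanishes outside $[\tau+L,\tau+L+\ell]$. Each has integral at most $B$, and all other signals vanish.

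*The interval $[\tau,2\tau]$.* Equations (9) and (23) give

$$W\le(a+1)e^{2B}\le2a^{3/2},\qquad W(2\tau)\le2a^{3/2}e^{-u(\tau-1)}. \tag{25}$$

More precisely, $x(\tau+\ell)\le2ae^B$, after which $x$ decays at rate $\alpha$ until time $\tau+L$. By Eq. (22),

$$x(\tau+L)\le2a^{-d}e^{B+\alpha\ell}.$$

Cell 2 has not yet signaled in this period, so $z_2(\tau+L)\le1/a\le a^{-d}$. Applying Eq. (9) to $x+z_2$, we find

$$x\le3a^{-d}e^{2B+\alpha\ell}\le3a^{-d/2}<\Gamma\qquad\text{on }[\tau+L,2\tau]. \tag{26}$$

*The interval $[2\tau,3\tau]$.* By Eq. (26) there are no signals after time $2\tau+L$. Before that time there is no input, and Eqs. (7) and (25) give $\int R\le2La^{3/2}\le a^2$. Since $\tau=a^3$, Eqs. (9) and (25) imply

$$W\le2a^{3/2}\exp[a^2-u(a^3-1)]<\Gamma/2\qquad\text{on }[2\tau,2\tau+L].$$

The last pulse adds at most $\Gamma/2$. Hence $x<\Gamma$ on all of $[2\tau,3\tau]$, and

$$W(3\tau)\le\Gamma e^{-u(\tau-L-1)}\le1/a.$$

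Thus Eq. (24) holds for the next period. The bounds obtained are the same in every period, so $x$ is bounded. ∎
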